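# A Short Proof of the Cube Root Limit of the Grenander Estimator under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeng and Mykland (2008) state that the Grenander estimator of a decreasing density keeps its i.i.d. limit law for a time reversible stationary process with summable strong mixing coefficients. We give a short proof at this mixing rate, without reversibility, assuming that the bivariate densities are Lipschitz near the point of estimation, uniformly in the lag. This is a uniform version of the smoothness assumption in their variance lemma. Without the uniformity the statement is false. We construct a process that meets their stated hypotheses and has smooth, uniformly bounded bivariate densities, but whose normalized estimation error is not tight.

Keywords: Grenander estimator, Stationary process, Strong mixing, Cube root asymptotics.

## 1 Introduction

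Asset returns are serially dependent, and their histograms often fall away on both sides of a single peak. The estimator of Grenander (1956) exploits such monotonicity without a bandwidth. For independent data, Prakasa Rao (1969) found its limit law at the rate $n^{1/3}$. For time series one needs to know when this law survives dependence.

The closest earlier result is Theorem 10 of Anevski and Hössjer (2006). Their weak dependence conditions, as recalled by Anevski (2026, Lemma 2), are $\phi$-mixing with $\sum j\phi(j)^{1/2}<\infty$ and summable local distances between the bivariate densities and the product of the marginals. Seo and Otsu (2018) treat cube root problems under geometric $\beta$-mixing. Theorem 2 of Jeng and Mykland (2008) asserts the limit law under time reversibility and the much weaker rate $\sum\alpha(j)<\infty$. That theorem is our subject.

Its hypotheses need a correction. The printed statement has no condition on the bivariate laws. Their Lemma 2.2, on which it depends, assumes that each bivariate density is continuously differentiable, and the proof of their Theorem 1 applies a Taylor bound to all lags at once. We show that the conclusion can fail even if every bivariate density is smooth, so the printed statement cannot be proved. We prove it when the densities share one Lipschitz constant near the point of interest. We keep the rate $\sum\alpha(j)<\infty$, which their proof strengthens along the way to $\alpha(j)=O(j^{-2})$, and we drop reversibility.

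The arguments of Anevski and Hössjer and of Jeng and Mykland both go through weak convergence in a function space and a local concave majorant, which must then be compared with the global one. Jeng and Mykland also invoke the central limit theorem of Liebscher (2001) and the tightness criterion of Chentsov (1956). We need none of these. One elementary inequality for sums of blocks gives a Lindeberg bound and an oscillation bound, and the latter also localizes the estimator. The only limit theorem we import is Lindeberg's, for independent variables.

Several ingredients are classical. Blocking is due to Bernstein (1927), the factorization of characteristic functions to Volkonskii and Rozanov (1959), and the passage from slopes to maxima to Groeneboom (1985). Lemma 2.1 is essentially Lemma 1.3 of Bosq (1998). Lemma 2.2 is a truncated inequality in the style of Rosenthal (1970), and our localization follows the pattern of Kim and Pollard (1990). For the role of uniformly integrable squared block sums under strong mixing, see Denker (1986) and Merlevède and Peligrad (2000).

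Section 2 gives the lemmas and the limit theorem, Section 3 the counterexample, and Section 4 a summary. Proofs are in the Appendix.

## 2 Estimator and asymptotic results

Let $X_1,X_2,\dots$ be strictly stationary, with distribution function $F$ and non-increasing density $f$ on $[0,\infty)$. Fix $x>0$ at which $f'(x)$ exists and is nonzero. Then $f(x)>0$ and $D=-f'(x)/2>0$.

Let $F_n$ be the empirical distribution function. The Grenander estimator $\hat f_n(x)$ is the slope at $x$ of the least concave majorant of $F_n$ on $[0,\infty)$. Almost surely $x$ is not an observation, so the left and right slopes agree.

Let $W$ be a standard two-sided Brownian motion with $W(0)=0$, and let $Z$ maximize $W(t)-t^2$. For independent observations, Prakasa Rao (1969) proved that

$$n^{1/3}\left|\tfrac12f(x)f'(x)\right|^{-1/3}\big(\hat f_n(x)-f(x)\big)\xrightarrow{L}2Z. \tag{2.1}$$

### 2.1 Asymptotic results for a stationary sample

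Let $\alpha(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $i\ge1$, $A\in\sigma(X_l:l\le i)$ and $B\in\sigma(X_l:l\ge i+j)$. Throughout this subsection we assume:

**(M)** $\sum_{j\ge1}\alpha(j)<\infty$.

**(L)** There are a neighborhood $U$ of $x$ and a constant $L$ such that, for every $k\ge1$, the pair $(X_1,X_{1+k})$ has an $L$-Lipschitz density $f_k$ on $U\times U$.

Condition (L) holds if the $f_k$ are continuously differentiable on a fixed neighborhood of $(x,x)$, with gradients bounded uniformly in $k$. We may take $U$ to be a compact subinterval of $(0,\infty)$ of length at most 1, so that $f$ is bounded on $U$. The letter $C$ denotes constants depending only on $U$ and the law of the process.

We first rescale the problem. Put $\delta=n^{-1/3}$, fix $z\in\mathbb R$, and let $a=f(x)+z\delta$. For $t\ge-x/\delta$ define

$$W_n(t)=n^{2/3}\big[(F_n-F)(x+\delta t)-(F_n-F)(x)\big],$$

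$$G_n(t)=n^{2/3}\big[F_n(x+\delta t)-F_n(x)-a\delta t\big].$$

For large $n$ we have $a>0$. The smallest maximizer of $F_n(y)-ay$ is unchanged when $F_n$ is replaced by its concave majorant. It therefore lies to the right of $x$ exactly when $\hat f_n(x)>a$. Writing $G_n^+=\sup_{t\ge0}G_n(t)$ and $G_n^-=\sup_{t\le0}G_n(t)$, we get

$$n^{1/3}\big(\hat f_n(x)-f(x)\big)>z\iff G_n^+>G_n^-. \tag{2.2}$$

So only two suprema have to be studied. We begin with covariances. Let $M_k$ be the essential supremum of $|f_k(u,v)-f(u)f(v)|$ on $U\times U$.

**Lemma 2.1** *We have $M_k\le C\alpha(k)^{1/3}$. Moreover,*

$$j\alpha(j)\to0\qquad\text{and}\qquad\sum_{k\le m}M_k\le Cm^{2/3}\quad\text{for all }m. \tag{2.3}$$

From here on, (M) and (L) are used only through (2.3).

Let $g$ be measurable with $|g|\le1$, and let it vanish outside a subinterval of $U$ of length $h$. Put

$$S_m=\sum_{i=1}^m\big(g(X_i)-Eg(X_i)\big).$$

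The covariance at lag $k$ is at most $h^2M_k$ in absolute value, and $\operatorname{Var}g(X_1)\le Ch$. Hence

$$\sum_{\substack{i,j\le m\\ i\ne j}}\big|\operatorname{Cov}(g(X_i),g(X_j))\big|\le Cmh\cdot hm^{2/3},\qquad ES_m^2\le Cmh\,(1+hm^{2/3}). \tag{2.4}$$

When $h$ is of order $\delta$, blocks slightly shorter than $\sqrt n$ thus have asymptotically the i.i.d. variance. By (2.3), such blocks can also be decoupled. What is missing is control of their tails, which we measure with

$$H(y)=\frac{y^4}{1+y^2}=y^2-1+\frac1{1+y^2}. \tag{2.5}$$

This identity is the key to the proof. The expectation of $y^2$ is controlled by the bivariate densities. The last term is an average of complex exponentials, so its expectation is controlled by mixing.

**Lemma 2.2** *Let $Y_1,\dots,Y_r$ be bounded, centered functions of successive blocks of observations, with neighboring blocks at distance at least $p$. Let $Y=\sum Y_b$, and let $Y^*$ be the sum of independent copies of $Y_1,\dots,Y_r$. Put*

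$$V=\sum_bEY_b^2,\qquad\Delta=\sum_bEH(Y_b)+V^2+(r-1)\alpha(p).$$

*Then*

*(a) $|Ee^{itY}-Ee^{itY^*}|\le16(r-1)\alpha(p)$ for all real $t$;*

*(b) $P(|Y|>1)\le C\Delta$;*

*(c) $EH(Y)\le C\Delta+|EY^2-V|$.*

Applying (c) to blocks so short that they rarely contain two points of the interval, we obtain a Lindeberg bound.

**Lemma 2.3** *For $m\ge1$ and $0<\theta\le h^{1/3}$,*

$$EH(\theta S_m)\le C\theta^2mh\,\big(h^{1/9}+hm^{2/3}\big).$$

Together with (a), this gives asymptotic normality.

**Theorem 1** *Under (M) and (L), the finite-dimensional distributions of $W_n$ converge to those of $\sqrt{f(x)}\,W$.*

Together with (b), it bounds the oscillation of $W_n$. Let $[t]_j$ be the largest multiple of $2^{-j}$ strictly below $t$.

**Lemma 2.4** *If $k$ is an integer with $x+\delta[k,k+1]\subset U$, and $1\le2^j\le\sqrt n$, then*

$$E\sup_{k<t\le k+1}\big|W_n(t)-W_n([t]_j)\big|\le C2^{-j/27}.$$

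The case $j=0$ confines the two suprema in (2.2) to a bounded interval. Large $j$ reduces them to maxima over a finite grid, where Theorem 1 applies. This yields the main result.

**Theorem 2** *Let $(X_i)$ be strictly stationary with a non-increasing density $f$ on $[0,\infty)$ that has a nonzero derivative at $x>0$. If (M) and (L) hold, then the Grenander estimator satisfies (2.1).*

### 2.2 Other sufficient conditions

Theorem 2 remains true, with the same proof, if (M) and (L) are replaced by the existence of the $f_k$ on $U\times U$ together with (2.3). This version contains the independent case, where $\alpha(k)=M_k=0$. Since $\alpha\le\phi$, it also covers the $\phi$-mixing conditions quoted in the Introduction, which include $\sum M_k<\infty$.

## 3 A process for which the limit fails

The next result shows that (L) cannot be omitted. Nor can it be replaced by smoothness at each lag, even together with a uniform bound on the densities.

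**Theorem 3** *There is a time reversible stationary process with density $f(y)=e^{-y}$ on $[0,\infty)$ such that*

*1) condition (M) holds;*

*2) each pair $(X_1,X_{1+k})$ has an infinitely differentiable density on $[0,\infty)^2$, and these densities are bounded uniformly in $k$;*

*3) the sequence $n^{1/3}(\hat f_n(1)-f(1))$ is not tight.*

The process occasionally places a cluster of observations just to the right of $x=1$. Clusters of type $m$ are spaced $m$ time units apart, so each lag sees only finitely many types.

Let $\beta$ be a smooth probability density supported in $[1,2]$. Put $\beta_h(y)=h^{-1}\beta((y-1)/h)$, which is supported in $[1+h,1+2h]$. With $w=e^{-3}/\|\beta\|_\infty$, define for $m\ge1$

$$h_m=2^{-7m},\quad n_m=h_m^{-3},\quad s_m=2^{10m},\quad w_m=w4^{-m},\quad c_m=\beta_{h_m}-\beta_1.$$

Take independent Bernoulli variables $\zeta_{m,i}$, $m\ge1$, $i\in\mathbb Z$, with means $1/(4n_m)$. Set

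$$\eta_{m,i}=\max_{0\le j<s_m}\zeta_{m,i+jm},\qquad e_m=E\eta_{m,i}\le\frac{s_m}{4n_m}\le2^{-11m}.$$

Given all the $\zeta$'s, let the $X_i$ be independent with densities

$$\pi_i=f+\sum_{m\ge1}w_m(\eta_{m,i}-e_m)c_m. \tag{3.1}$$

The claimed properties are verified in Section 5.7.

## 4 Conclusion

Under summable strong mixing and a local Lipschitz bound on the bivariate densities that is uniform in the lag, the Grenander estimator has the same limit law as for independent data. Reversibility plays no role. Apart from the block inequality, the proof needs only Lindeberg's theorem and one dyadic sum. Theorem 3 shows that the statement of Jeng and Mykland needs an additional hypothesis. We do not claim that (L), or (2.3), is the weakest possible one.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

The $f_k$ are $L$-Lipschitz with integrals at most 1, so a subsequence converges uniformly on $U\times U$ by the Arzelà–Ascoli theorem. The integral of $f_k-f\otimes f$ over any rectangle is at most $\alpha(k)$ in absolute value, and $\alpha(k)\to0$. The limit therefore equals $f\otimes f$ almost everywhere, so $f_k-f\otimes f$ has a $2L$-Lipschitz version.

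For $0<s\le|U|$, each point of $U\times U$ lies in a square of side $s$ contained in $U\times U$. Averaging over that square gives

$$M_k\le\alpha(k)s^{-2}+4Ls.$$

Take $s=|U|\alpha(k)^{1/3}$, or let $s\to0$ if $\alpha(k)=0$. Finally, $\alpha$ is non-increasing and summable, so $j\alpha(j)\to0$. Thus $M_k\le Ck^{-1/3}$, and (2.3) follows. ∎

### 5.2 Proof of Lemma 2.2

We use the standard covariance inequality. If complex variables $\xi,\xi'$ are bounded by 1 and are functions of $(X_l)_{l\le i}$ and $(X_l)_{l\ge i+p}$ respectively, then $|E\xi\xi'-E\xi E\xi'|\le16\alpha(p)$. This is Theorem A.5 of Hall and Heyde (1980), applied to real and imaginary parts. Using it $r-1$ times gives (a).

Both $H(y)$ and $H(y)/y^2$ increase with $|y|$, and $H(2y)\le16H(y)$. We have

$$\tfrac12\min(y^2,y^4)\le H(y)\le\min(y^2,y^4),\qquad H(y+y')\le16\big(H(y)+H(y')\big). \tag{5.1}$$

Split the $b$th independent summand of $Y^*$ into its parts on the events where its modulus is at most 1 and exceeds 1. Call the centered parts $Y_b'$ and $Y_b''$. By (5.1) and independence,

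$$EH(Y^*)\le16E\Big(\sum Y_b'\Big)^4+16E\Big(\sum Y_b''\Big)^2\le C\sum E\min(Y_b^2,Y_b^4)+48V^2\le C\Delta.$$

The function $\psi(y)=1/(1+y^2)$ is the characteristic function of the Laplace law, so $\psi^2$ is also a characteristic function. Integrating (a) against the two corresponding laws gives

$$|E\psi(Y)^j-E\psi(Y^*)^j|\le16(r-1)\alpha(p),\qquad j=1,2.$$

Now (b) follows from $\frac14 1\{|y|>1\}\le(1-\psi(y))^2\le H(y)$. Part (c) follows from (2.5), since $E(Y^*)^2=V$. ∎

### 5.3 Proof of Lemma 2.3

If $m>h^{-3/2}$, then $hm^{2/3}>1$, and the claim follows from $H(y)\le y^2$ and (2.4). Suppose therefore that $m\le h^{-3/2}$. Since $H(\theta y)/\theta^2$ increases with $\theta$, we may take $\theta=h^{1/3}$. Put $p=\lceil h^{-8/9}\rceil$.

Consider first $k\le p$ consecutive observations, and let $N$ count those in the interval supporting $g$. Then $EN\le Ckh$. Also $EN(N-1)\le Ck^2h^2$, by (2.3). Furthermore,

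$$|S_k|\le N+EN,\qquad H(\theta N)\le\theta^4N+2\theta^2N(N-1),$$

where the second bound is checked separately for $N\le1$ and $N\ge2$. By (5.1),

$$EH(\theta S_k)\le C\theta^2kh(\theta^2+kh)\le C\theta^2kh\cdot h^{1/9}.$$

Also $ES_k^2\le Ckh$, by (2.4).

Cut $\{1,\dots,m\}$ into blocks of length $p$, the last possibly shorter. Let $Y$ be the contribution to $\theta S_m$ of either the odd or the even blocks. Write $Q=\theta^2mh=mh^{5/3}$, so that $Q\le h^{1/6}$. The terms in Lemma 2.2(c) satisfy

$$\sum EH(Y_b)\le CQh^{1/9},\qquad V^2\le CQ^2\le CQh^{1/6},$$

$$(r-1)\alpha(p)\le Cm/p^2\le CQh^{1/9},\qquad|EY^2-V|\le CQ\,hm^{2/3},$$

the last by (2.4). Thus $EH(Y)\le CQ(h^{1/9}+hm^{2/3})$. Combine the odd and even contributions by (5.1). ∎

### 5.4 Proof of Theorem 1

Take $t_1,\dots,t_d\in[-T,T]$ and coefficients with $\sum|a_j|\le1$. Then $\sum a_jW_n(t_j)=\delta S_n$, where

$$g(y)=\sum_ja_j\big(1\{y\le x+\delta t_j\}-1\{y\le x\}\big),\qquad h=2T\delta.$$

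By continuity of $f$ at $x$,

$$n\delta^2\operatorname{Var}g(X_1)\to v:=f(x)\operatorname{Var}\Big(\sum a_jW(t_j)\Big).$$

Let $\gamma$ be the larger of $n^{-1/8}$ and $\sup_{j\ge n^{1/4}}(j\alpha(j))^{1/4}$, so that $\gamma\to0$. Put $p=\lceil\gamma\sqrt n\rceil$ and $q=\lceil\gamma^2\sqrt n\rceil\ge n^{1/4}$. Then

$$q/p\to0,\qquad hp^{2/3}\to0,\qquad(n/p)\alpha(q)\le\gamma\to0.$$

Cut $\{1,\dots,n\}$ into blocks of lengths $p$ and $q$ alternately, the last possibly shorter. Let $Y_b$ be the contribution of block $b$ to $\delta S_n$. By Lemma 2.2(a), the limit law of the sum over long blocks may be computed as if these blocks were independent. The same holds for the sum over short blocks.

By (2.4), a block of length $k\le p$ has variance $(k/n)(v+o(1))$, uniformly in $k$. The short blocks have total length $o(n)$, so their sum tends to zero in probability. The variances of the long blocks add up to $v+o(1)$. Lemma 2.3 with $\theta=\delta$ gives

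$$\sum EH(Y_b)\le 2CT\big(h^{1/9}+hp^{2/3}\big)\to0.$$

Since $y^21\{|y|>\epsilon\}\le(1+\epsilon^{-2})H(y)$, Lindeberg's condition holds. Hence $\delta S_n\xrightarrow{L}N(0,v)$, and the Cramér–Wold device completes the proof. ∎

### 5.5 Proof of Lemma 2.4

Let $[s,s+\ell]\subset[k,k+1]$ with $\ell\ge n^{-1/2}$, and let $\lambda\ge\ell^{1/9}$. Take $g$ to be the indicator of $x+\delta(s,s+\ell]$, with $h=\delta\ell$ and $\theta=\delta/\lambda$. Then

$$W_n(s+\ell)-W_n(s)=\lambda\theta S_n.$$

We have $\theta\le h^{1/3}$, because $\delta^{2/3}\le\ell^{4/9}\le\lambda\ell^{1/3}$.

Put $\kappa=(\ell/\lambda)^{3/2}\le1$ and $p=\lceil\sqrt{n/\kappa}\,\rceil$. Then

$$n\theta^2h=\ell\lambda^{-2},\qquad n\theta^2h\cdot hp^{2/3}\le2\kappa.$$

Cut $\{1,\dots,n\}$ into blocks of length $p$, the last possibly shorter. For both the odd and the even contributions to $\theta S_n$, Lemma 2.3, (2.4) and (2.3) give

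$$\sum EH(Y_b)\le C(\ell^{10/9}\lambda^{-2}+\kappa),\qquad V\le C(\ell\lambda^{-2}+\kappa),\qquad(r-1)\alpha(p)\le Cn/p^2\le C\kappa.$$

By Lemma 2.2(b) and $\lambda\ge\ell^{1/9}$,

$$P\big(|W_n(s+\ell)-W_n(s)|>2\lambda\big)\le C\big(\ell^{10/9}\lambda^{-2}+\ell^2\lambda^{-4}+\kappa\big)\le C\ell^{19/18}\lambda^{-3/2}.$$

Let $J$ be the largest integer with $2^J\le\sqrt n$. For $0\le i\le J$, let $A_i$ be the largest absolute increment of $W_n$ across the $2^i$ dyadic subintervals of $[k,k+1]$ of length $\ell=2^{-i}$. A union bound gives

$$EA_i\le2\ell^{1/27}+C\ell^{1/18}\int_{\ell^{1/27}}^\infty\lambda^{-3/2}\,d\lambda\le C2^{-i/27}.$$

Since $F_n$ is monotone and $f$ is bounded on $U$,

$$|W_n(t)-W_n([t]_J)|\le A_J+C2^{-J}/\delta\le A_J+C2^{-J/3}.$$

Passing from $[t]_J$ to $[t]_j$ one level at a time adds at most $\sum_{j<i\le J}A_i$. Take the supremum over $t$, then expectations, and sum the geometric series. ∎

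### 5.6 Proof of Theorem 2

Write $R(u)=F(x+u)-F(x)-f(x)u$. This function is concave, $R(u)=-Du^2+o(u^2)$, and

$$G_n(t)=W_n(t)+\delta^{-2}R(\delta t)-zt.$$

Choose $\epsilon>0$ such that $[x-2\epsilon,x+2\epsilon]\subset U$ and $R(u)\le-Du^2/2$ for $|u|\le\epsilon$. By concavity, $R(u)\le-D\epsilon|u|/2$ for $|u|\ge\epsilon$.

*Localization.* We have

$$\operatorname{Var}F_n(y)\le n^{-1}\Big(1+2\sum_{j<n}\alpha(j)\Big)\to0.$$

Monotonicity of $F_n$ and continuity of $F$ then give $\|F_n-F\|_\infty\to0$ in probability. So, with probability tending to 1,

$$\delta^2G_n(t)\le2\|F_n-F\|_\infty-\big(D\epsilon/2-|z|\delta\big)|\delta t|<0\qquad\text{whenever }|\delta t|\ge\epsilon.$$

Next put

$$K_n=\sum_k(1+|k|)^{-3/2}\sup_{k<t\le k+1}|W_n(t)-W_n(k)|,$$

summing over the integers $k$ with $x+\delta[k,k+1]\subset U$. Lemma 2.4 with $j=0$ gives $EK_n\le C$. Adding up increments, we find for large $n$ that

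$$G_n(t)\le2K_n(2+|t|)^{3/2}-Dt^2/2+|zt|\qquad\text{whenever }|\delta t|\le\epsilon.$$

Since $G_n(0)=0$, these two bounds imply

$$\lim_{T\to\infty}\limsup_{n\to\infty}P\big(G_n^+\text{ or }G_n^-\text{ changes when }t\text{ is restricted to }[-T,T]\big)=0.$$

*Passage to the limit.* Let $G(t)=\sqrt{f(x)}\,W(t)-Dt^2-zt$, with suprema $G^+$ and $G^-$ over the two half-lines. Fix an integer $T$. On $[-T,T]$, the function $G_n-W_n$ converges uniformly to $-Dt^2-zt$.

By Lemma 2.4, replacing $[-T,T]$ by its grid of mesh $2^{-j}$ changes the two suprema by an amount that tends to zero in probability as $n\to\infty$ and then $j\to\infty$. By Theorem 1, the two grid maxima converge jointly to those of $G$. The paths of $G$ are continuous and tend to $-\infty$ as $|t|\to\infty$. Letting $j\to\infty$ and then $T\to\infty$, we obtain

$$(G_n^+,G_n^-)\xrightarrow{L}(G^+,G^-). \tag{5.2}$$

A continuous Gaussian process on $\mathbb R$ whose increments all have positive variance almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Also $G^+$ and $G^-$ are almost surely positive, so $P(G^+=G^-)=0$. By (2.2) and (5.2),

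$$P\big(n^{1/3}(\hat f_n(x)-f(x))>z\big)\to P(\arg\max G>0).$$

Complete the square in $G$, and use Brownian scaling and stationarity of increments. This shows that $\arg\max G$ is distributed as $(f(x)/D^2)^{1/3}Z-z/(2D)$. The limit is therefore $P\big(2(f(x)D)^{1/3}Z>z\big)$. Since $z$ is arbitrary and $f(x)D=|\frac12f(x)f'(x)|$, this proves (2.1). ∎

### 5.7 Proof of Theorem 3

The series in (3.1) has integral zero and vanishes outside $[1,3]$. Since $e_m\le h_m$, it is at least $-2\|\beta\|_\infty\sum w_m>-e^{-3}$. Thus $\pi_i$ is a density, and $E\pi_i=f$. The sequences $(\eta_{m,i})_i$ are stationary, reversible, and independent for different $m$. Hence $(X_i)$ is stationary and reversible.

*Proof of 1).* Generate each $X_i$ by applying the quantile function of $\pi_i$ to its own independent uniform variable. The sequences $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ then share only variables $\zeta_{m,l}$ with $k\le l<ms_m$. Replacing these by independent copies in the second sequence makes it independent of the first. The probability that any of them changes bounds $\alpha(k)$, so

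$$\alpha(k)\le\sum_m\frac{(ms_m-k)_+}{2n_m},\qquad\sum_k\alpha(k)\le\sum_m\frac{m^2s_m^2}{n_m}=\sum_mm^22^{-m}<\infty.$$

*Proof of 2).* The variables $\eta_{m,0}$ and $\eta_{m,k}$ are independent unless $m$ divides $k$. Hence

$$f_k=f\otimes f+\sum_{m\mid k}w_m^2\operatorname{Cov}(\eta_{m,0},\eta_{m,k})\,c_m\otimes c_m.$$

This is a finite sum of smooth functions. Its $m$th term is bounded by $Cw_m^2e_mh_m^{-2}\le C2^{-m}$.

*Proof of 3).* Take $x=1$ and $n=n_m$, so that $\delta=h_m$, and let $m\to\infty$. Let $N$ count the observations in $I=(1,1+2\delta]$. Its conditional mean given the $\zeta$'s is

$$\mu=nP(X_1\in I)+\sum_{i\le n}\sum_{l\ge m}w_l(\eta_{l,i}-e_l).$$

Its conditional variance is at most $\mu$. Thus $E(N-\mu)^2\le E\mu\le2\delta^{-2}$, and $\delta(N-\mu)=O_P(1)$.

Let $B_m$ be the event that $\zeta_{m,i}=1$ for some $i$ with $n/2<i\le n$. Then $P(B_m)\to1-e^{-1/8}$. Since $ms_m\le n/2$, on $B_m$ at least $s_m$ of $\eta_{m,1},\dots,\eta_{m,n}$ equal 1. Also $n\sum_{l\ge m}w_le_l\le w_ms_m/2$. On $B_m$ we therefore have

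$$W_n(2)=\delta\big(N-nP(X_1\in I)\big)\ge\tfrac12\delta w_ms_m-O_P(1)=w2^{m-1}-O_P(1).$$

For fixed $z$, the difference $G_n(2)-W_n(2)$ is bounded. So $G_n^+\ge w2^{m-1}-O_P(1)$ on $B_m$.

On the other hand, $\pi_i=f$ on $[0,1]$ whatever the $\zeta$'s are, so the variables $\min(X_i,1)$ are i.i.d. Hence $G_n^-$ has the same law as for an independent exponential sample, and it is $O_P(1)$ by (5.2). Now (2.2) gives, for every $z$,

$$\liminf_{m\to\infty}P\Big(n_m^{1/3}\big(\hat f_{n_m}(1)-f(1)\big)>z\Big)\ge1-e^{-1/8},$$

which rules out tightness. ∎
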